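\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lmm}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\renewcommand{\d}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dK}{d_{\mathrm{Kol}}}
\newcommand{\dT}{d_{\mathrm{TV}}}

\begin{document}
\title{The Exact Berry--Esseen Rate for the Langevin Equation with Arbitrary Stationary-Increment Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
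We determine the rate of normal approximation for the alternative, or second moment, estimator of the drift in the Langevin equation. The noise may be any centered continuous Gaussian process with stationary increments. The Kolmogorov and total variation distances have the same order, given by an explicit functional of the spectral measure of the noise. The only exceptions are the models that satisfy two explicit equations. Such models exist, and their error is $o(T^{-1/2})$. We deduce necessary and sufficient conditions for asymptotic normality and for the classical rate $T^{-1/2}$. Discrete observations with an arbitrary mesh are also covered.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Let $G$ be a centered continuous Gaussian process with stationary increments and known law. We wish to estimate $\theta>0$ from the solution of
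\begin{equation}\label{eq:langevin}
\d X_t=-\theta X_t\,\d t+\d G_t,\qquad X_0=\xi .
\end{equation}
Write $r_\theta$ for the autocovariance of the stationary solution and $\psi(\theta)=r_\theta(0)$. The Alternative Estimator (AE) of Hu and Nualart \cite{HN} and its normalized error are
$$
\tilde\theta_T=\psi^{-1}\left(\frac1T\int_0^T X_t^2\,\d t\right),\qquad
Z_T=\frac{|\psi'(\theta)|}{\sqrt{w_\theta(T)}}\big(\tilde\theta_T-\theta\big),
$$
where $w_\theta(T)=2T^{-2}\int_0^T\!\int_0^T r_\theta(t-s)^2\,\d s\,\d t$. Sottinen and Viitasaari \cite[Theorem 3.2]{SV} proved that
\begin{equation}\label{eq:SV}
\sup_{|x|\le L}\big|\P[Z_T\le x]-\Phi(x)\big|\le C_{\theta,L}R_\theta(T),
\qquad
R_\theta(T)=\frac{\int_0^T|r_\theta(t)|\,\d t}{T\sqrt{w_\theta(T)}},
\end{equation}
when $\xi=0$, the variance of $G$ is strictly increasing, and the stationary solution is ergodic.

In this paper we find the true order of the error. Let $\nu$ be the spectral measure of the noise, let $I_k=[(2k-1)\pi/T,(2k+1)\pi/T)$ for $k\in\Z$, and put
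\begin{equation}\label{eq:rho}
m_k(T)=\int_{I_k}\frac{\nu(\d\lambda)}{1+\lambda^2},\qquad
\rho(T)=\frac{\sum_k m_k(T)^3}{\big(\sum_k m_k(T)^2\big)^{3/2}} .
\end{equation}
Our main result, Theorem \ref{thm:main}, states that the Kolmogorov and total variation distances from $Z_T$ to $\mathcal N(0,1)$ satisfy
$$
c\,\rho(T)\le \dK(Z_T)\le \dT(Z_T)\le C\rho(T)
$$
for large $T$. No monotonicity, ergodicity, decay of $r_\theta$ or spectral density is assumed. The upper bound always holds, and it implies \eqref{eq:SV}. The lower bound holds unless the two equations \eqref{eq:exceptional} are satisfied. In that case the bias, the skewness and the curvature of $\psi$ cancel, and the error is $o(T^{-1/2})$. This does happen for certain sums of two fractional Brownian motions. In every case, $Z_T$ is asymptotically standard normal if and only if $\rho(T)\to0$, a condition that involves neither $\theta$ nor $\xi$.

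The closest improvements of \eqref{eq:SV} that we know are upper bounds in terms of $|r_\theta|$, for $r_\theta\in L^2$. Douissi, Es-Sebaiy, Kerchev and Nourdin \cite{DEKN} bound the total variation error for the second moment of a stationary process by a multiple of
\begin{equation}\label{eq:DEKN}
\frac1{\sqrt T}\Big(\int_{-T}^T|r_\theta(t)|^{3/2}\,\d t\Big)^2+\frac1T\Big(\int_{-T}^T|r_\theta(t)|^{4/3}\,\d t\Big)^3,
\end{equation}
and apply this to drift estimation. Es-Sebaiy and Chen \cite{EC} sharpen the high-frequency results of \cite{DEKN} under polynomial decay of $r_\theta$ and $r_\theta'$. Their Kolmogorov bounds are uniform in $x$, while their total variation bound for the second moment of the solution started from zero contains a term $T^{-1/4}$. Gaussian sequences are treated in \cite{DEV,EV}, and \cite{EV} includes lower bounds of order $n^{-1/2}$ under additional conditions. For fractional Brownian noise, see the limit theorems of Hu, Nualart and Zhou \cite{HNZ} and the expansion of Tudor and Yoshida \cite{TY}. Section \ref{sect:examples} gives a noise for which \eqref{eq:SV} and \eqref{eq:DEKN} are logarithmic although $\rho(T)\asymp T^{-1/2}$, and one for which $\rho(T)\to0$ although $R_\theta(T)\asymp1$.

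For a standardized quadratic functional, the role of the third cumulant is known from the optimal fourth moment theorem of Nourdin and Peccati \cite{NP15} and from Neufcourt and Viens \cite{NV}. See also \cite{NP09} for exact asymptotics under integrability conditions on the spectral density, and \cite{Vi} for criteria in terms of eigenvalues. Our comparison of traces with interval masses is a version of the Schatten class criteria for Toeplitz operators of Luecking, Rochberg and Parfenov \cite{Lu,Ro,Pa}. These results do not give a lower bound for the AE, because the initial condition and the map $\psi^{-1}$ can contribute as much as the third cumulant does. We keep track of all three effects through an Edgeworth expansion in total variation whose remainder has an absolute constant.

Section \ref{sect:prelim} contains the spectral estimates. The expansion, the main theorem and its version for discrete observations are proved in Section \ref{sect:ae}. Examples follow in Section \ref{sect:examples} and conclusions in Section \ref{sect:conclusions}. The lemmas are proved in Appendix \ref{apx}.

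%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sect:prelim}

\subsection{Spectral Setting}

A \emph{noise} is a centered continuous Gaussian process $(G_t)_{t\in\R}$ with stationary increments and $G_0=0$ that is not identically zero. Its variance function has the classical representation
$$
v(t)=\int_\R\frac{2(1-\cos\lambda t)}{\lambda^2}\,\nu(\d\lambda),
$$
where $\nu\ne0$ is a symmetric measure with $\int(1+\lambda^2)^{-1}\nu(\d\lambda)<\infty$, and the integrand is $t^2$ at $\lambda=0$. The stationary solution $U_t=\int_{-\infty}^t\e^{-\theta(t-s)}\,\d G_s$ has autocovariance
$$
r_\theta(t)=\int_\R\e^{\ii\lambda t}\,\mu_\theta(\d\lambda),\qquad
\mu_\theta(\d\lambda)=\frac{\nu(\d\lambda)}{\theta^2+\lambda^2}.
$$
In particular,
\begin{equation}\label{eq:psi}
\psi(\theta)=\int_\R\frac{\nu(\d\lambda)}{\theta^2+\lambda^2}=\frac12\int_0^\infty\e^{-t}v(t/\theta)\,\d t .
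\end{equation}
The ratio $\d\mu_\theta/\d\mu_1$ lies between $1$ and $\theta^{-2}$. We say that the noise is \emph{of class $L^3$} if $\mu_\theta$ has a density $f_\theta\in L^3(\R)$. This property does not depend on $\theta$.

The initial condition $\xi$ is centered and jointly Gaussian with $G$; both $\xi=0$ and $\xi=U_0$ are allowed. The solution of \eqref{eq:langevin} is
$$
X_t=U_t+\e^{-\theta t}\eta,\qquad \eta=\xi-U_0 .
$$

\begin{rem}[Notation]
The standard normal density and distribution function are $\phi$ and $\Phi$. We write
$$
\dK(Z)=\sup_{x\in\R}\big|\P[Z\le x]-\Phi(x)\big|,\qquad
\dT(Z)=\sup_{\Gamma\text{ Borel}}\Big|\P[Z\in\Gamma]-\int_\Gamma\phi\Big| .
$$
Unless they are called absolute, the constants $c,C>0$ may depend on $(G,\theta,\xi)$, but never on the observation times. We write $x\asymp y$ for $cy\le x\le Cy$. The symbol $\|\cdot\|_p$ denotes the $\ell^p$ norm of a sequence or the Schatten norm of an operator, so $\|K\|_\infty$ is the operator norm.
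\end{rem}

\subsection{Observation Schemes and Traces}

An \emph{observation scheme} is a compactly supported probability measure $\tau$ on $[0,\infty)$. The main examples are the uniform distribution $\tau_T$ on $[0,T]$ and the uniform distribution $\tau_{T,N}$ on $\{jT/N:1\le j\le N\}$. Let $K$ be the positive operator on $L^2(\tau)$ with kernel $r_\theta(t-s)$, and put
$$
S_p=\tr K^p,\qquad w=2S_2,\qquad \kappa=\frac{S_3}{w^{3/2}},\qquad \ell=\frac{\|K\|_\infty}{\sqrt w}.
$$
Then $S_1=\psi(\theta)$, and $w=w_\theta(T)$ if $\tau=\tau_T$. Since the eigenvalues of $K$ are non-negative,
\begin{equation}\label{eq:elementary}
\ell^3\le\kappa\le\ell/2\le1/2,\qquad S_2^2\le\psi(\theta)S_3 .
\end{equation}

For a finite measure $\mu$ on $\R$, let $K[\mu]$ be the operator on $L^2(\tau)$ with kernel $\int\e^{\ii\lambda(t-s)}\mu(\d\lambda)$. Thus $K=K[\mu_\theta]$. Write $e_\lambda(t)=\e^{\ii\lambda t}$ and $\lambda_k=2\pi k/T$.

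\begin{lmm}[Traces and Interval Masses]\label{lmm:trace}
If $\tau=\tau_T$, let $y_k=\mu(I_k)$ for $k\in\Z$. If $\tau=\tau_{T,N}$, let $y_k=\sum_{j\in\Z}\mu(I_{k+jN})$ for $0\le k<N$. In both cases $\langle K[\mu]e_{\lambda_k},e_{\lambda_k}\rangle\ge4y_k/\pi^2$, and
$$
\frac4{\pi^2}\|y\|_p\le\|K[\mu]\|_p\le\e^{\pi}\|y\|_p,\qquad1\le p\le\infty .
$$
\end{lmm}

In particular, for $\tau=\tau_T$,
\begin{equation}\label{eq:compare}
\|K\|_p\asymp\|m(T)\|_p,\qquad\kappa\asymp\rho(T).
\end{equation}

\begin{lmm}[Growth of Traces]\label{lmm:growth}
Let $\tau=\tau_T$ and $p\in\{2,3\}$.
\begin{enumerate}
\item[(i)] $\|m(T)\|_p^p\ge cT^{1-p}$ for $T\ge1$.
\item[(ii)] If the noise is of class $L^3$, then $T^{p-1}S_p\to(2\pi)^{p-1}\int f_\theta^p$ as $T\to\infty$.
\item[(iii)] If it is not, then $T^2S_3\to\infty$. If in addition $\nu$ is absolutely continuous, then $S_2^2/S_3\to0$.
\end{enumerate}
\end{lmm}

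%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Alternative Estimator}\label{sect:ae}

The function $\psi$ can be inverted for every noise, whether or not $v$ is monotone.

\begin{lmm}[Invertibility]\label{lmm:psi}
The function $\psi$ is a smooth bijection of $(0,\infty)$ onto $(0,\psi(0+))$ with $\psi'<0$. Moreover,
$$
\theta|\psi''(\theta)|\le3|\psi'(\theta)|,\qquad\theta^2|\psi'''(\theta)|\le12|\psi'(\theta)|,
$$
and $1/8\le\psi'(\vartheta)/\psi'(\theta)\le8$ whenever $|\vartheta-\theta|\le\theta/2$.
\end{lmm}

\begin{dfn}[AE]
For an observation scheme $\tau$, let $Y=\int X_t^2\,\tau(\d t)$. Put $\tilde\theta=\psi^{-1}(Y)$ if $0<Y<\psi(0+)$, and $\tilde\theta=0$ otherwise. The normalized error is
$$
Z=\frac{|\psi'(\theta)|}{\sqrt w}\big(\tilde\theta-\theta\big).
$$
For the schemes $\tau_T$ and $\tau_{T,N}$ we denote it by $Z_T$ and $Z_{T,N}$.
\end{dfn}

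\subsection{Edgeworth Expansion}

The number $\kappa$ measures the skewness of $Y$. The non-linearity of $\psi$ and the effect of the initial condition are measured by
$$
\sigma=\frac{\sqrt w}{\theta|\psi'(\theta)|},\qquad
\beta=\frac{2\sqrt{\psi(\theta)\E[\eta^2]}+\E[\eta^2]}{\sqrt w}\int\e^{-\theta t}\,\tau(\d t).
$$
Put $\delta=\kappa+\sigma+\beta$ and $\Psi(x)=\Phi(x)+(A+Bx^2)\phi(x)$, where
\begin{equation}\label{eq:AB}
A=\frac{\E[Y]-\psi(\theta)}{\sqrt w}-\frac43\kappa,\qquad
B=\frac43\kappa-\frac{\psi''(\theta)\sqrt w}{2\psi'(\theta)^2}.
\end{equation}

\begin{thm}[Expansion in Total Variation]\label{thm:expansion}
There is an absolute constant $C$ such that, for all $G$, $\theta$, $\xi$ and $\tau$,
$$
\sup_{\Gamma\text{ Borel}}\Big|\P[Z\in\Gamma]-\int_\Gamma\Psi'(x)\,\d x\Big|\le C\delta(\delta+\ell)
\qquad\text{and}\qquad \dT(Z)\le C\delta .
$$
\end{thm}

The proof needs two lemmas. In both, the $\zeta_j$ are independent $\mathcal N(0,1)$ variables, $a_j\ge0$, $a=\max_ja_j$, and $s_p=\sum_ja_j^p$.

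\begin{lmm}[Initial Condition]\label{lmm:initial}
The variable $F=(Y-\psi(\theta))/\sqrt w$ can be written as $F=\alpha+\sum_ja_j(\zeta_j^2-1)$, where
$$
|\alpha|\le\beta,\quad a\le\ell+\beta,\quad|2s_2-1|\le4\beta(\ell+\beta),\quad|s_3-\kappa|\le3\beta(\ell+\beta)^2 .
$$
\end{lmm}

\begin{lmm}[Sums of Squares]\label{lmm:chi}
If $|\alpha|\le1$, $a\le1/10$ and $|2s_2-1|\le1/2$, then $\alpha+\sum_ja_j(\zeta_j^2-1)$ has a density $p$, and with an absolute constant $C$,
$$
\int_\R\Big|p(x)-\phi(x)\Big(1+\alpha x+\frac43s_3(x^3-3x)\Big)\Big|\,\d x\le C\big(as_3+\alpha^2+|2s_2-1|\big).
$$
\end{lmm}

\begin{proof}[Proof of Theorem \ref{thm:expansion}]
All constants in this proof are absolute. Lemmas \ref{lmm:psi} and \ref{lmm:initial} give $|A|+|B|\le C\delta$. Hence the second assertion follows from the first when $\delta\le1$, and it is trivial otherwise.

If $\delta+\ell>1/10$, then $\delta\ge c$ by \eqref{eq:elementary}. The supremum is then at most $2+C\delta\le C\delta^2$. So we may assume that $\delta+\ell\le1/10$. By Lemmas \ref{lmm:initial} and \ref{lmm:chi}, the variable $-F$ has a density $p$ with
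\begin{equation}\label{eq:pq}
\int_\R|p-q|\le C\delta(\delta+\ell),\qquad
q(x)=\phi(x)\Big(1-\alpha x-\frac43\kappa(x^3-3x)\Big).
\end{equation}

On $J=[-1/(2\sigma),1/(2\sigma)]$ define
$$
g(x)=\frac{\psi(\theta)-\psi(\theta+\theta\sigma x)}{\sqrt w},\qquad
\gamma=\frac{g''(0)}2=-\frac{\psi''(\theta)\sqrt w}{2\psi'(\theta)^2}.
$$
Then $g(0)=0$ and $g'(0)=1$. Lemma \ref{lmm:psi} gives $1/8\le g'\le8$, $|g''|\le C\sigma$ and $|g'''|\le C\sigma^2$. Therefore, for $x\in J$,
\begin{gather}
|g(x)-x|\le C\sigma x^2,\label{eq:g}\\
|g(x)-x-\gamma x^2|\le C\sigma^2|x|^3,\qquad|g'(x)-1-2\gamma x|\le C\sigma^2x^2 .\nonumber
\end{gather}
Every point between $x$ and $g(x)$ has modulus between $|x|/8$ and $8|x|$. Taylor's formula thus yields
\begin{align*}
\big|\phi(g(x))g'(x)-\phi(x)-\gamma\,(x^2\phi(x))'\big|&\le C\sigma^2\e^{-cx^2},\\
\big|(q-\phi)(g(x))\,g'(x)-(q-\phi)(x)\big|&\le C\sigma(\beta+\kappa)\e^{-cx^2}.
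\end{align*}
Since $A+Bx^2=\alpha+\frac43\kappa(x^2-1)+\gamma x^2$, we have $\Psi'=q+\gamma(x^2\phi)'$. With \eqref{eq:pq} and a change of variables we obtain
\begin{equation}\label{eq:onJ}
\int_J\big|p(g(x))g'(x)-\Psi'(x)\big|\,\d x\le C\delta(\delta+\ell).
\end{equation}

For $\Gamma\subset J$ the events $\{Z\in\Gamma\}$ and $\{-F\in g(\Gamma)\}$ coincide. So $p(g(x))g'(x)$ is the density of $Z$ on $J$. Outside $J$,
$$
\int_{J^c}|\Psi'|\le4\sigma^2\int_\R x^2|\Psi'(x)|\,\d x\le C\sigma^2 .
$$
As $\int_\R\Psi'=1$, this and \eqref{eq:onJ} also give $\P[Z\notin J]\le C\delta(\delta+\ell)$. The last three estimates prove the theorem.
\end{proof}

\subsection{Asymptotic Normality}

In this subsection $\tau=\tau_T$ with $T\ge1$. The total bias
$$
b=\int_0^\infty\big(\E[X_t^2]-\psi(\theta)\big)\,\d t
$$
is finite, because the integrand is $O(\e^{-\theta t})$.

\begin{dfn}[Exceptional Model]
The model $(G,\theta,\xi)$ is \emph{exceptional} if the noise is of class $L^3$ and
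\begin{equation}\label{eq:exceptional}
b=\frac{4\pi}3\,\frac{\int f_\theta^3}{\int f_\theta^2}=\frac{2\pi\psi''(\theta)}{\psi'(\theta)^2}\int f_\theta^2 .
\end{equation}
\end{dfn}

\begin{rem}\label{rem:b}
An exceptional model has $b>0$. So the stationary start $\xi=U_0$ is never exceptional. For $\xi=0$,
$$
b=\frac{\psi(\theta)}{2\theta}-2\int_0^\infty\e^{-\theta t}r_\theta(t)\,\d t
=\frac{\psi(\theta)}{2\theta}+\psi'(\theta)=\frac{(\sqrt\theta\,\psi(\theta))'}{\sqrt\theta}.
$$
By \eqref{eq:psi}, the zero start is not exceptional if $v(t)/\sqrt t$ is non-decreasing.
\end{rem}

\begin{thm}[Exact Berry--Esseen Rate]\label{thm:main}
Let the noise $G$, the parameter $\theta>0$ and the initial condition $\xi$ be arbitrary.
\begin{enumerate}
\item[(i)] For all $T\ge1$,
$$
\dK(Z_T)\le\dT(Z_T)\le C\rho(T),\qquad cT^{-1/2}\le\rho(T)\le CR_\theta(T).
$$
\item[(ii)] If the model is not exceptional, then $\dK(Z_T)\ge c\rho(T)$ for all large $T$.
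\item[(iii)] If the model is exceptional, then $\rho(T)\asymp T^{-1/2}$ and $\dT(Z_T)=o(T^{-1/2})$.
\item[(iv)] $Z_T\stackrel{\d}{\to}\mathcal N(0,1)$ if and only if $\rho(T)\to0$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Step 1: the upper bound.} By \eqref{eq:compare} and Lemma \ref{lmm:growth}(i), $w\ge c/T$. Since $\int\e^{-\theta t}\tau(\d t)\le1/(\theta T)$, it follows that $\beta\le C/(T\sqrt w)\le C\sqrt w$. The last inequality in \eqref{eq:elementary} says that $\sqrt w\le4\psi(\theta)\kappa$. Hence
\begin{equation}\label{eq:dominate}
T^{-1/2}+\sigma+\beta\le C\sqrt w\le C\kappa ,
\end{equation}
and so $\delta\asymp\kappa\asymp\rho(T)$. Schur's test gives $\|K\|_\infty\le\frac2T\int_0^T|r_\theta|$, whence $\kappa\le\ell/2\le R_\theta(T)$. Now (i) follows from Theorem \ref{thm:expansion}.

Since $\ell\le\kappa^{1/3}$, the remainder in Theorem \ref{thm:expansion} is at most $C\kappa^{4/3}$. All norms on the span of $\phi$ and $x^2\phi$ are equivalent, so
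\begin{equation}\label{eq:sandwich}
c(|A|+|B|)-C\kappa^{4/3}\le\dK(Z_T)\le\dT(Z_T)\le C(|A|+|B|)+C\kappa^{4/3}.
\end{equation}

\emph{Step 2: if $\dK(Z_T)\to0$ along a sequence, then $\kappa\to0$ along it.} We always have $Z_T\ge-1/\sigma$, and therefore $\dK(Z_T)\ge\Phi(-1/\sigma)$. Thus $\sigma\to0$. This means that $w\to0$, and then $\beta\to0$ by \eqref{eq:dominate}.

On the event $\{Z_T\in J\}$, whose probability tends to one, \eqref{eq:g} gives $|F+Z_T|\le C\sigma Z_T^2$. Hence $F-\alpha\stackrel{\d}{\to}\mathcal N(0,1)$. The fourth moments $\E[(F-\alpha)^4]=12s_2^2+48s_4\le60s_2^2$ are bounded, so $8s_3=\E[(F-\alpha)^3]\to0$. Lemma \ref{lmm:initial} now shows that $\kappa\to0$. Together with (i), this proves (iv).

\emph{Step 3: the size of $A$ and $B$.} Put $b_T=T(\E[Y]-\psi(\theta))$ and $u_T=TS_3/S_2$. Then $b_T\to b$, and \eqref{eq:AB} can be written as
\begin{equation}\label{eq:ratios}
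\frac A\kappa=\frac2{u_T}\Big(b_T-\frac23u_T\Big),\qquad
\frac B\kappa=\frac2{u_T}\Big(\frac23u_T-\frac{\psi''(\theta)}{\psi'(\theta)^2}\,TS_2\Big).
\end{equation}
Suppose that the noise is not of class $L^3$. By \eqref{eq:elementary} and Lemma \ref{lmm:growth}(iii),
$$
u_T\ge\big(T^2S_3/\psi(\theta)\big)^{1/2}\to\infty,
$$
so $A/\kappa\to-4/3$.

Suppose instead that it is of class $L^3$. Lemma \ref{lmm:growth}(ii) gives $\kappa\asymp T^{-1/2}$, $TS_2\to2\pi\int f_\theta^2$ and $u_T\to2\pi\int f_\theta^3/\int f_\theta^2$. Both ratios in \eqref{eq:ratios} converge, and both limits vanish exactly when \eqref{eq:exceptional} holds.

In view of \eqref{eq:sandwich}, this proves (iii). It also shows that every model that is not exceptional satisfies
\begin{equation}\label{eq:nocancel}
|A|+|B|\ge c\kappa\qquad\text{for all large }T.
\end{equation}

\emph{Step 4: the lower bound.} If (ii) failed, then $\dK(Z_T)/\kappa\to0$ along some sequence $T\to\infty$. As $\kappa$ is bounded, Step 2 would give $\kappa\to0$ along this sequence. Then $(|A|+|B|)/\kappa\to0$ by \eqref{eq:sandwich}, which contradicts \eqref{eq:nocancel}.
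\end{proof}

The first corollary states the criterion (iv) in terms of the autocovariance.

\begin{cor}[Criterion for Normality]\label{cor:criterion}
We have $Z_T\stackrel{\d}{\to}\mathcal N(0,1)$ if and only if
$$
\frac1{T\sqrt{w_\theta(T)}}\,\sup_{\lambda\in\R}\int_0^T\Big(1-\frac tT\Big)r_\theta(t)\cos(\lambda t)\,\d t\to0 .
$$
If $r_\theta\ge0$, this is equivalent to $R_\theta(T)\to0$.
\end{cor}

\begin{proof}
The integral equals $\frac T2\langle Ke_\lambda,e_\lambda\rangle$. By Lemma \ref{lmm:trace}, the displayed quantity is of order $\ell$, and by \eqref{eq:elementary}, $\ell\to0$ if and only if $\kappa\to0$. The quantity is at most $R_\theta(T)$. If $r_\theta\ge0$, then Lemma \ref{lmm:trace} with horizon $2T$ gives
$$
\int_0^Tr_\theta(t)\,\d t\le2\int_0^{2T}\Big(1-\frac t{2T}\Big)r_\theta(t)\,\d t\le CT\|m(2T)\|_\infty\le CT\|m(T)\|_\infty ,
$$
so that $R_\theta(T)\le C\ell$.
\end{proof}

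\begin{cor}[Classical Rate and Exact Constants]\label{cor:classical}
Each of $\dK(Z_T)$ and $\dT(Z_T)$ is $O(T^{-1/2})$ if and only if the noise is of class $L^3$. If it is not of class $L^3$, but $\nu$ is absolutely continuous and $\rho(T)\to0$, then
$$
\frac{\dK(Z_T)}\kappa\to\frac4{3\sqrt{2\pi}},\qquad
\frac{\dT(Z_T)}\kappa\to\frac{4(1+4\e^{-3/2})}{3\sqrt{2\pi}} .
$$
\end{cor}

\begin{proof}
For noises of class $L^3$ we have seen that $\rho(T)\asymp T^{-1/2}$. Any other noise gives a model that is not exceptional. For such a noise, $\dK(Z_T)=O(T^{-1/2})$ would imply $\kappa=O(T^{-1/2})$. Then \eqref{eq:dominate} would give $S_3=\kappa w^{3/2}=O(T^{-2})$, contrary to Lemma \ref{lmm:growth}(iii).

Under the hypotheses of the second assertion, $A/\kappa\to-4/3$ by Step 3. Also $B/\kappa\to4/3$, because $\sqrt w/\kappa=4S_2^2/S_3\to0$. Apply Theorem \ref{thm:expansion} and the identities $\sup_x|x^2-1|\phi(x)=\phi(0)$ and $\frac12\int|x^3-3x|\phi(x)\,\d x=(1+4\e^{-3/2})\phi(0)$.
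\end{proof}

When $r_\theta\in L^2$, it is customary to normalize by the limiting variance, as in \cite[Corollary 3.1]{SV} and \cite{DEKN,EC}. This adds one term to the rate.

\begin{cor}[Normalization by $\sqrt T$]\label{cor:sqrt}
Suppose that $r_\theta\in L^2(\R)$, and put
$$
Z_T^\circ=\frac{|\psi'(\theta)|\sqrt T\,(\tilde\theta_T-\theta)}{2\big(\int_0^\infty r_\theta^2\big)^{1/2}},\qquad
V(T)=\frac{\int_0^\infty r_\theta(t)^2\min(t/T,1)\,\d t}{\int_0^\infty r_\theta(t)^2\,\d t}.
$$
If the model is not exceptional, then $\dK(Z_T^\circ)\asymp\dT(Z_T^\circ)\asymp\rho(T)+V(T)$ for large $T$. For every model and every $0<s\le1/2$, each of the two distances is $O(T^{-s})$ if and only if $\int_T^\infty r_\theta(t)^2\,\d t=O(T^{-s})$.
\end{cor}

\begin{proof}
We have $V\to0$, $\rho\le CT^{-1/2}\int_0^T|r_\theta|\to0$, and $Z_T^\circ=\sqrt{1-V}\,Z_T$. Apply Theorem \ref{thm:expansion} and expand $\Psi(x/\sqrt{1-V})$ in $V$. This shows that the law of $Z_T^\circ$ is within $C(\rho^{4/3}+V^2)$, in total variation, of the signed measure with distribution function
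$$
\Phi(x)+\big(A+\tfrac12Vx+Bx^2\big)\phi(x).
$$
For large $T$, both distances therefore lie between $c(|A|+|B|+V)-C\rho^{4/3}$ and $C(\rho+V)$. The first assertion follows from \eqref{eq:nocancel}. In the exceptional case $\rho^{4/3}=O(T^{-2/3})$. So in every case a distance of order $O(T^{-s})$ forces $\int_T^\infty r_\theta^2\le CV(T)=O(T^{-s})$.

Conversely, assume this tail bound. Then $V(T)=CT^{-1}\int_0^T\int_t^\infty r_\theta(u)^2\,\d u\,\d t=O(T^{-s})$. Young's convolution inequality gives $S_3\le T^{-2}(\int_{-T}^T|r_\theta|^{3/2})^2$. H\"older's inequality on dyadic intervals then yields
$$
\rho(T)\le CT^{-1/2}\Big(\sum_{0\le j\le\log_2T}2^{j(1-3s)/4}\Big)^2 .
$$
This is $O(T^{-1/2})$ if $s>1/3$ and $O(T^{-3s/2}\log^2T)$ if $s\le1/3$. Both are $O(T^{-s})$.
\end{proof}

\subsection{Discrete Observations}

Suppose that $X$ is observed at the times $\Delta,2\Delta,\dots,N\Delta=T$. Frequencies that differ by $2\pi/\Delta$ can then no longer be distinguished. Accordingly, put
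$$
m_k(T,N)=\sum_{j\in\Z}m_{k+jN}(T)\quad(0\le k<N),\qquad
\rho(T,N)=\frac{\|m(T,N)\|_3^3}{\|m(T,N)\|_2^3}.
$$
Note that $Z_{T,N}$ is normalized by the discrete variance $w=2N^{-2}\sum_{i,j=1}^Nr_\theta((i-j)\Delta)^2$.

\begin{thm}[Discrete Observations]\label{thm:discrete}
For every model and all $T\ge1$ and $N\ge1$,
$$
\dT(Z_{T,N})\le C\rho(T,N).
$$
Along any sequence of such pairs, $Z_{T,N}\stackrel{\d}{\to}\mathcal N(0,1)$ if and only if $\rho(T,N)\to0$. If $\xi=U_0$, or if the noise is not of class $L^3$, then $\dK(Z_{T,N})\ge c\rho(T,N)$ for all large $T$ and all $N$.
\end{thm}

\begin{proof}
Lemma \ref{lmm:trace} gives $S_p\asymp\|m(T,N)\|_p^p\ge\|m(T)\|_p^p$. Hence $\kappa\asymp\rho(T,N)$ and $w\ge c/T$. Moreover, $N^{-1}\sum_{j\ge1}\e^{-\theta j\Delta}\le1/(\theta T)$. These are the only properties of $\tau$ used to prove \eqref{eq:dominate}, \eqref{eq:sandwich} and Step 2 above. The first two assertions follow.

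For the last one, use \eqref{eq:ratios}, in which $|b_T|\le T\beta\sqrt w\le C$. If $\xi=U_0$, then $A/\kappa=-4/3$. If the noise is not of class $L^3$, then $u_T\ge c(T^2\|m(T)\|_3^3)^{1/2}\to\infty$, so $A/\kappa\to-4/3$ uniformly in $N$. Step 4, applied to sequences of pairs, completes the proof.
\end{proof}

\begin{cor}[Mesh Conditions]\label{cor:mesh}
\leavevmode
\begin{enumerate}
\item[(i)] If $T\to\infty$ and $T\psi(1/\Delta)^2\to0$, then $\rho(T,N)-\rho(T)\to0$. When $v(t)\le Ct^{2H}$ on $[0,1]$ with $0<H\le1$, the second condition follows from $N\Delta^{1+4H}\to0$.
\item[(ii)] Suppose that outside a compact set $\mu_1$ has a density bounded by $h(|\lambda|)$, where $h$ is bounded, decreasing and integrable on $[0,\infty)$. Then $\rho(T,N)\asymp\rho(T)$ for all $T\ge1$ and $\Delta\le1$.
\end{enumerate}
\end{cor}

\begin{proof}
(i) Eventually $N\ge3$, and then the intervals $I_k$ that meet $[-1/\Delta,1/\Delta]$ have distinct indices modulo $N$. So for $p=2,3$,
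$$
0\le\|m(T,N)\|_p-\|m(T)\|_p\le\mu_1(|\lambda|>1/\Delta)\le2\psi(1/\Delta).
$$
By Lemma \ref{lmm:growth}(i) this is $o(\|m(T)\|_2)$, which proves the first claim. The second follows from \eqref{eq:psi} and the bound $v(t)\le Ct^2$ for $t\ge1$, which give $\psi(1/\Delta)\le C\Delta^{2H}$ for $\Delta\le1$.

(ii) Split $\mu_1$ into its parts on and off the compact set. In each residue class a bounded number of intervals meet that set. So the first part contributes at most $C\|m(T)\|_p$ to $\|m(T,N)\|_p$. The sum $\sum_jh(|\lambda+2\pi j/\Delta|)$ is bounded, so the second part gives each class a mass of at most $C/T$. It therefore contributes at most $CT^{1/p-1}\le C\|m(T)\|_p$.
\end{proof}

For comparison, \cite[Theorem 3.3]{SV}, which normalizes by the continuous-time variance, requires $N\Delta^{s}\to0$ for some $s<1+2H/(2H+1)$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
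\section{Examples}\label{sect:examples}

\subsection{Spectral Poles and Singular Spectra}

Let $0<s<1$. Suppose that $\mu_1$ has a density of order $|\lambda\mp\omega|^{-s}$ near two frequencies $\pm\omega$, and bounded elsewhere. Then $\|m(T)\|_p^p\asymp T^{1-p}+T^{p(s-1)}\sum_{1\le k\le T}k^{-ps}$, so
$$
\rho(T)\asymp
\begin{cases}
T^{-1/2},&s<1/3,\\
T^{-1/2}\log T,&s=1/3,\\
T^{3s-3/2},&1/3<s<1/2,\\
(\log T)^{-3/2},&s=1/2,\\
1,&s>1/2.
\end{cases}
$$
This covers seasonal long memory. For $\omega=0$ and $s=2H-1$ it covers finite sums of independent fractional Brownian motions with largest Hurst index $H>1/2$. At $H=2/3$ the rate has one logarithm, whereas \eqref{eq:DEKN} has two.

Next, let $0<d<1$, and let $\mu_1$ have compact support with $\mu_1([\lambda-\varepsilon,\lambda+\varepsilon])\asymp\varepsilon^d$ for $\lambda$ in the support and $\varepsilon\le1$. The support meets $O(T^d)$ of the intervals $I_k$, and each has mass $O(T^{-d})$. Hence $\|m(T)\|_p^p\asymp T^{-d(p-1)}$, and for all $\theta$ and $\xi$,
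$$
\dK(Z_T)\asymp\dT(Z_T)\asymp T^{-d/2}.
$$
One example is the centered middle-third Cantor measure, for which $r_1$ does not even tend to zero.

\subsection{Oscillating Covariances}

The bounds \eqref{eq:SV} and \eqref{eq:DEKN} ignore the sign of $r_\theta$. The next result shows how much this can cost.

\begin{pro}
Let $\theta=1$.
\begin{enumerate}
\item[(i)] There is a noise with $\rho(T)\asymp T^{-1/2}$ for which $R_1(T)\asymp(\log T)^{-2}$ and \eqref{eq:DEKN} is of order $(\log T)^{-6}$.
\item[(ii)] There is a noise with $\rho(T)=O(T^{-1/12})$ and $R_1(T)\asymp1$. Thus the condition $R_\theta(T)\to0$ of \cite{SV} is not necessary for asymptotic normality.
\end{enumerate}
\end{pro}

\begin{proof}
(i) The Rudin--Shapiro polynomials \cite{Ru} provide signs $\epsilon_{j,n}=\pm1$ such that $|\sum_{0\le n<2^j}\epsilon_{j,n}\e^{\ii n\lambda}|\le2^{(j+1)/2}$ for all $\lambda$. For $j\ge1$ and $0\le n<2^j$, put $c_{2^j+n}=\epsilon_{j,n}2^{-j/2}j^{-2}$. With $\Lambda(t)=(1-2|t|)_+$, let
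$$
r_1(t)=\e^{-|t|}+\varepsilon\sum_{n\ge2}c_n\Lambda(|t|-n).
$$
Its Fourier transform is $2/(1+\lambda^2)+2\varepsilon\widehat\Lambda(\lambda)\sum_nc_n\cos n\lambda$. The series, summed in dyadic blocks, converges uniformly, and $|\widehat\Lambda(\lambda)|\le C/(1+\lambda^2)$. So for small $\varepsilon>0$, the function $r_1$ comes from a measure $\nu$ whose density lies between two positive constants. The corresponding $G$ has $v(t)\asymp|t|$, is continuous, and is of class $L^3$. Finally, $\int_0^T|r_1|^p\asymp T^{1-p/2}(\log T)^{-2p}$ for $1\le p<2$, which gives the two stated orders.

(ii) Let $O^n$ and $\bar O^n$ be independent continuous centered Gaussian processes with covariance $\e^{-|t-s|}$. The series
$$
U_t=\sum_{n\ge1}n^{-3/2}\big(O^n_{t/n^6}\cos2^nt+\bar O^n_{t/n^6}\sin2^nt\big)
$$
converges locally uniformly almost surely. It is the stationary solution for the noise $G_t=U_t-U_0+\int_0^tU_s\,\d s$, and
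$$
r_1(t)=\sum_{n\ge1}n^{-3}\e^{-|t|/n^6}\cos2^nt .
$$
On $[2\pi j,2\pi(j+1)]$, replacing $t$ by $2\pi j$ in the exponentials changes $r_1$ by $O(j^{-4/3})$. The resulting lacunary series has $L^2$ norm of order $j^{-5/12}$. The $L^1$ and $L^2$ norms of a series $\sum_n x_n\cos2^nt$ over a period are comparable \cite[Chapter V, \S8]{Zy}. Hence $\int_0^T|r_1|\asymp T^{7/12}$ and $w_1(T)\asymp T^{-5/6}$, so $R_1(T)\asymp1$.

The measure $\mu_1$ is a sum of Cauchy laws with centers $\pm2^n$, scales $n^{-6}$ and weights $n^{-3}/2$. For large $T$, at most one center lies within $1/2$ of a given $I_k$. It contributes at most $n^{-3}\min(1,2n^6/T)\le CT^{-1/2}$ to $m_k(T)$. The other centers together contribute $O(1/T)$. Therefore $\rho(T)\le\|m(T)\|_\infty/\|m(T)\|_2\le CT^{-1/12}$.
\end{proof}

\subsection{An Exceptional Mixed Fractional Model}

The exception in Theorem \ref{thm:main} cannot be dropped, even under the assumptions of \cite{SV}.

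\begin{pro}
Let $\theta=1$ and $\xi=0$. For every sufficiently small $h>0$ there are $H\in(1/2,2/3)$ and $c_1,c_2>0$ such that the noise $G=c_1B^H+c_2B^h$ gives an exceptional model. Here $B^H$ and $B^h$ are independent fractional Brownian motions.
\end{pro}

\begin{proof}
Put $\varphi_H(\lambda)=|\lambda|^{1-2H}/(1+\lambda^2)$. For $s>0$, the density $f_1=\varphi_H+sh\varphi_h$ belongs to a noise of the stated form. By Remark \ref{rem:b}, we need a common zero of the continuous functions
\begin{align*}
\mathcal A_h(H,s)&=\frac{\psi(1)}2+\psi'(1)-\frac{4\pi}3\frac{\int f_1^3}{\int f_1^2},\\
\mathcal B_h(H,s)&=\frac{4\pi}3\frac{\int f_1^3}{\int f_1^2}-\frac{2\pi\psi''(1)}{\psi'(1)^2}\int f_1^2
\end{align*}
on $[1/2,2/3)\times[0,\infty)$. Denote their values at $s=0$ by $\mathcal A(H)$ and $\mathcal B(H)$.

As $h\to0$, we have $\int h\varphi_h=\pi h/\sin(\pi h)\to1$, while $h\varphi_h\to0$ in $L^2$ and in $L^3$. Both $\psi'(1)$ and $\psi''(1)$ are continuous linear functionals of $f_1\in L^2$. Hence, uniformly on compact sets,
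$$
\mathcal A_h(H,s)\to\mathcal A(H)+s/2,\qquad\mathcal B_h(H,s)\to\mathcal B(H).
$$
For $s=0$ the function $\psi$ is a multiple of $\theta^{-2H}$, so $\mathcal A(H)<0$. For $s=0$ and $H=1/2$ we have $\psi(\theta)=\pi/\theta$, $\int f_1^2=\pi/2$ and $\int f_1^3=3\pi/8$, so $\mathcal B(1/2)=-\pi$. As $H\uparrow2/3$, only $\int\varphi_H^3$ diverges, and $\mathcal B(H)\to\infty$.

Choose $H_1<2/3$ with $\mathcal B(H_1)>0$, and then $s_1$ with $\mathcal A+s_1/2>0$ on $[1/2,H_1]$. For small $h$, the function $\mathcal A_h$ has strictly opposite signs on the sides $s=0$ and $s=s_1$ of the rectangle $[1/2,H_1]\times[0,s_1]$. The function $\mathcal B_h$ has strictly opposite signs on the other two sides. By the Poincar\'e--Miranda theorem they have a common zero, which is necessarily interior.
\end{proof}

For this noise the error is $o(T^{-1/2})$ if the process starts from zero, and of exact order $T^{-1/2}$ if it is stationary.

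%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{sect:conclusions}

The normal approximation of the AE is governed by the masses that the spectral measure gives to intervals of length $2\pi/T$. Through $\rho(T)$ they decide, for every noise, whether the central limit theorem holds. Outside the exceptional case they also give its exact rate, in both the Kolmogorov and the total variation distance.

Two finer questions are not settled here. For exceptional models we have shown that the error is $o(T^{-1/2})$, but \eqref{eq:sandwich} identifies its order only up to an additive $O(T^{-2/3})$. For discrete observations of a non-stationary solution with noise of class $L^3$, we have proved the upper bound and the criterion for normality, but no matching lower bound.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
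\appendix
\section{Proofs of Lemmas}\label{apx}

\begin{proof}[Proof of Lemma \ref{lmm:trace}]
In complex $L^2(\tau)$,
$$
\langle K[\mu]h,h\rangle=\int_\R|\langle h,e_\lambda\rangle|^2\,\mu(\d\lambda).
$$
In the discrete case $e_\lambda$ has period $2\pi N/T$ in $\lambda$, so we may replace $\mu$ by its image on $I_0\cup\dots\cup I_{N-1}$. In both cases we then have $y_k=\mu(I_k)$, and the $e_{\lambda_k}$ form an orthonormal basis.

Let $\lambda=\lambda_k+x$ with $|x|\le\pi/T$. Then $|\langle e_{\lambda_k},e_\lambda\rangle|$ equals $\frac{\sin(Tx/2)}{Tx/2}$ or $\frac{\sin(Tx/2)}{N\sin(Tx/(2N))}$, and both are at least $2/\pi$. This proves the bound on the diagonal entries. The Schatten norm dominates the $\ell^p$ norm of the diagonal, so the lower bound follows.

For the upper bound, put $u(t)=2t/T-1$, so that $|u|\le1$ on $[0,T]$. We have
$$
e_\lambda=\e^{\ii xT/2}\sum_{n\ge0}\frac{(\ii xT/2)^n}{n!}\,u^ne_{\lambda_k}.
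$$
By the Cauchy--Schwarz inequality,
$$
|\langle h,e_\lambda\rangle|^2\le\e^{\pi/2}\sum_{n\ge0}\frac{(\pi/2)^n}{n!}\,|\langle u^nh,e_{\lambda_k}\rangle|^2 .
$$
Integrate over $I_k$ and sum over $k$. With $De_{\lambda_k}=y_ke_{\lambda_k}$, this gives the operator inequality
$$
0\le K[\mu]\le\e^{\pi/2}\sum_{n\ge0}\frac{(\pi/2)^n}{n!}\,u^nDu^n .
$$
Schatten norms are monotone on positive operators, and $\|u^nDu^n\|_p\le\|y\|_p$. The upper bound follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lmm:growth}]
(i) A bounded interval of positive $\mu_1$-measure meets at most $CT$ of the $I_k$. Apply H\"older's inequality to the corresponding masses.

(ii) Note that $f_\theta\in L^1\cap L^3\subset L^2$. For real $h\in L^1\cap L^p$, apply Lemma \ref{lmm:trace} and Jensen's inequality to the positive and negative parts of $h$. This gives
$$
T^{1-1/p}\|K[h\,\d\lambda]\|_p\le C\|h\|_{L^p}.
$$
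By approximation in $L^p$ we may therefore assume that $f_\theta$ is smooth and compactly supported. Then $r_\theta$ is bounded and integrable. With $t_0=t_p=0$,
$$
T^{p-1}S_p=\int_{\R^{p-1}}\Big(1-\frac{\max_jt_j-\min_jt_j}T\Big)_+\prod_{j=1}^pr_\theta(t_j-t_{j-1})\,\d t_1\cdots\d t_{p-1}.
$$
By dominated convergence this tends to $r_\theta^{*p}(0)=(2\pi)^{p-1}\int f_\theta^p$.

(iii) Let $h_T$ be the step function equal to $Tm_k(T)/(2\pi)$ on $I_k$. Then $\int h_T^p\asymp T^{p-1}S_p$, and $h_T\,\d\lambda\to\mu_1$ weakly. If $\int h_T^3$ were bounded along a sequence $T\to\infty$, weak compactness in $L^3$ would give $\mu_1$ a density in $L^3$. Hence $T^2S_3\to\infty$.

For any $L>0$, the Cauchy--Schwarz inequality gives
$$
\int h_T^2\le L\psi(1)+\mu_1(h_T>L)^{1/2}\Big(\int h_T^3\Big)^{1/2}.
$$
The set $\{h_T>L\}$ has Lebesgue measure at most $\psi(1)/L$. If $\mu_1$ is absolutely continuous, then $\sup_T\mu_1(h_T>L)\to0$ as $L\to\infty$. Divide by $(\int h_T^3)^{1/2}$, and let first $T$ and then $L$ tend to infinity.
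\end{proof}

\begin{proof}[Proof of Lemma \ref{lmm:psi}]
By dominated convergence in \eqref{eq:psi}, $\psi$ is smooth and vanishes at infinity. Put $z=\theta^2/(\theta^2+\lambda^2)\in(0,1]$ and $\pi_\theta(\d\lambda)=2\theta(\theta^2+\lambda^2)^{-2}\nu(\d\lambda)$. Differentiation gives
$$
\psi'=-\int\d\pi_\theta,\qquad\theta\psi''=\int(4z-1)\,\d\pi_\theta,\qquad\theta^2\psi'''=\int12z(1-2z)\,\d\pi_\theta .
$$
This proves that $\psi'<0$, as well as the two displayed bounds. The last claim follows by integrating $|(\log|\psi'|)'(\theta)|\le3/\theta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lmm:initial}]
On the Gaussian Hilbert space spanned by $G$ and $\xi$, consider the positive trace class operators
$$
M=\int X_t\otimes X_t\,\tau(\d t),\qquad M_0=\int U_t\otimes U_t\,\tau(\d t).
$$
If $W$ maps $\zeta$ to the function $t\mapsto\E[\zeta U_t]$ in $L^2(\tau)$, then $M_0=W^*W$ and $K=WW^*$. So $M_0$ and $K$ have the same non-zero eigenvalues.

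Let $(\zeta_j)$ be an orthonormal basis with $M\zeta_j=\sqrt w\,a_j\zeta_j$. The functions $t\mapsto\E[X_t\zeta_j]$ are orthogonal in $L^2(\tau)$, with squared norms $\sqrt w\,a_j$. Expanding $X_t$ in this basis gives $Y=\sqrt w\sum_ja_j\zeta_j^2$. This is the stated representation, with $\alpha=(\tr M-\tr M_0)/\sqrt w$.

Now
$$
M-M_0=\int\Big[\e^{-\theta t}(\eta\otimes U_t+U_t\otimes\eta)+\e^{-2\theta t}\eta\otimes\eta\Big]\tau(\d t),
$$
so $\|M-M_0\|_1\le\beta\sqrt w$. Hence $a\le\ell+\beta$. The identity $M^p-M_0^p=\sum_{i<p}M^i(M-M_0)M_0^{p-1-i}$ gives
$$
w^{-p/2}\,|\tr M^p-\tr M_0^p|\le p\beta(\ell+\beta)^{p-1}.
$$
The cases $p=1,2,3$ are the remaining estimates.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lmm:chi}]
Put $\varepsilon=as_3+\alpha^2+|2s_2-1|$. Then $\varepsilon\le2$, $s_4\le\varepsilon$ and $s_3^2\le as_2s_3\le\varepsilon$. The characteristic function is
$$
\chi(t)=\exp\Big(\ii\alpha t+\sum_j\omega(a_jt)\Big),\qquad\omega(u)=-\ii u-\tfrac12\log(1-2\ii u).
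$$
For real $u$ we have $\omega'(u)+2u+4\ii u^2=8u^3/(1-2\ii u)$, which has modulus at most $8|u|^3$. Hence $\chi(t)=\e^{-t^2/2+L(t)}$ with $L=P+Q$, where
$$
P(t)=\ii\alpha t-\tfrac43\ii s_3t^3,\qquad|Q(t)|+|Q'(t)|\le C\varepsilon(1+t^4).
$$
In particular, $|L|+|L'|\le C\sqrt\varepsilon\,(1+t^4)$.

Since $100a_j^2\le1$, concavity gives $\log(1+4a_j^2t^2)\ge100a_j^2\log(1+t^2/25)$. As $s_2\ge1/4$,
$$
|\chi(t)|=\prod_j(1+4a_j^2t^2)^{-1/4}\le(1+t^2/25)^{-25/4}.
$$
So the density $p$ exists. Let $h$ be the difference to be estimated. Its Fourier transform satisfies
\begin{align*}
\hat h&=\chi-\e^{-t^2/2}(1+P)=\e^{-t^2/2}\big(\e^L-1-L+Q\big),\\
\hat h'&=-t\hat h+\e^{-t^2/2}\big((\e^L-1)L'+Q'\big).
\end{align*}
We have $|\e^L-1|\le|L|\max(1,|\e^L|)$ and $|\e^L-1-L|\le|L|^2\max(1,|\e^L|)$. Therefore
$$
|\hat h(t)|+|\hat h'(t)|\le C\varepsilon(1+|t|^9)\max\big(\e^{-t^2/2},|\chi(t)|\big)\le C\varepsilon(1+|t|)^{-7/2}.
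$$
By the Cauchy--Schwarz inequality and Plancherel's theorem,
$$
\int|h|\le\Big(\pi\int(1+x^2)h(x)^2\,\d x\Big)^{1/2}\le C\big(\|\hat h\|_{L^2}+\|\hat h'\|_{L^2}\big)\le C\varepsilon ,
$$
as claimed.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
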